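# An Elementary Proof of the Efficiency of Distributed Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** When $n$ observations of dimension $p$ are spread over $k$ machines, linear discriminant analysis (LDA) can be carried out by averaging local discriminant functions. Li and Zhao (2022) used random matrix theory to find the limiting accuracy of a two-round rule of this kind when $p/n\to0$ and $kp/n\to c\in[0,1)$. We give a short, self-contained proof of their theorem. After a rotation, the error in the discriminant direction is essentially an average of least squares coefficients fitted to pure noise. It is controlled by the variance formula for least squares and two moments of the inverse chi-squared distribution. No condition is needed on the eigenvalues of the covariance matrix or on the size of the Mahalanobis distance. The same argument extends their result on the one-shot rule from $c=0$ to every $c\in[0,1)$.

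*Key words and phrases:* Distributed learning, least squares, linear discriminant analysis (LDA), relative efficiency, rotation invariance.

## 1. Introduction

Large data sets are often held at many sites, between which communication is costly. A common remedy is to fit a model at each site and average the results. The statistical price of doing so has been studied for M-estimation (Rosenblatt and Nadler, 2016) and linear regression (Dobriban and Sheng, 2018), among other problems.

For discriminant analysis, Tian and Gu (2017) and Chen and Sun (2022) treated sparse linear rules, and Yang and Cheng (2018) examined a divide-and-conquer quadratic rule. Li and Zhao (2022) proposed two-round and one-shot linear rules that need no sparsity and transmit only vectors. Their main result, Theorem 1 of that paper, gives the limiting relative efficiency of the two-round rule. It covers the case in which every local covariance estimator is inconsistent.

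Their analysis rests on a deterministic equivalent for the inverse sample covariance matrix (Dobriban and Sheng, 2018), which in turn rests on a generalized Marchenko–Pastur theorem (Rubio and Mestre, 2011). That equivalent concerns one machine with known class means, so three tasks remain after it is invoked:

1. The true means must be replaced by global sample means, which makes the local matrices dependent.
2. A growing number of local errors must be averaged.
3. The variance of the discriminant score, which is quadratic in the averaged inverse, must be controlled.

We know of no other proof of the theorem. Our comparison is with the route described in their main text, as we have not seen their online supplement.

In this note, one least squares calculation replaces the random matrix theory and settles all three tasks. We regress one column of the residual matrix on the other columns, separately on each machine. The sum of the fitted coefficient vectors is linear in the response column, whose covariance matrix is at most the identity. Its mean squared length is therefore bounded by the usual formula for independent errors, and no decoupling is needed.

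The ingredients are classical. The regression formula for a column of an inverse Gram matrix underlies the theory of partitioned Wishart matrices (Muirhead, 1982, Sec. 3.2). Bodnar and Okhrin (2011), Bodnar et al. (2017), and Wang and Jiang (2018) applied Wishart theory to LDA on one machine, and these are the works closest to ours in method. The variance formula for averaged least squares appears in Dobriban and Sheng (2018, Sec. 3.2). Averages of independent inverse covariance estimators were studied by Lodhia (2019) and Dereziński et al. (2020). Our contribution is to apply the regression formula directly to the globally centered local matrices, which for $k>1$ are neither independent nor Wishart.

Section 2 defines the rules, Section 3 states the results, and Section 4 discusses them. Complete proofs follow in the Supplementary Material. Sections S1–S3 prove the main theorem, and Section S4 is needed only for the one-shot rule.

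We write $\|\cdot\|$ for the Euclidean norm, $e_1$ for the first coordinate vector, and $\Phi$ for the standard normal distribution function. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite. Limits are taken as $n\to\infty$, and $\to_p$, $o_p$, and $O_p$ have their usual meanings.

## 2. Centralized and Distributed LDA

### 2.1 The centralized rule

We observe independent samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, where $\mu_1\ne\mu_2$ and $\Sigma$ is positive definite. With $n=n_1+n_2$, the proportions $\hat\pi_j=n_j/n$ tend to the prior probabilities $\pi_j\in(0,1)$. We treat the class sizes as nonrandom; otherwise, one conditions on them. Put
$$
\mu_a=\frac{\mu_1+\mu_2}{2},\qquad \mu_d=\mu_1-\mu_2,\qquad \delta=(\mu_d^\top\Sigma^{-1}\mu_d)^{1/2},\qquad L=\log\frac{\pi_2}{\pi_1}.
$$

Every rule below assigns a new observation $H$ to class 1 when $(H-\mu_a)^\top w>h$, for some data-dependent $w\neq0$ and $h$. Its accuracy is the $\hat\pi$-weighted probability of correct classification, given the training data. By normality, this equals
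$$
\hat A=\hat\pi_1\Phi(s-t)+\hat\pi_2\Phi(s+t),\qquad
s=\frac{\mu_d^\top w}{2\sqrt{w^\top\Sigma w}},\quad t=\frac{h}{\sqrt{w^\top\Sigma w}}. \tag{2.1}
$$
The population counterpart, for $w=\Sigma^{-1}\mu_d$ and threshold $\tau$, is
$$
A(\tau)=\pi_1\Phi\Big(\frac\delta2-\frac\tau\delta\Big)+\pi_2\Phi\Big(\frac\delta2+\frac\tau\delta\Big). \tag{2.2}
$$

Let $\hat\mu_1,\hat\mu_2$ be the class means of the full sample, and form $\hat\mu_a,\hat\mu_d$ from them. Let $\widehat\Sigma$ be the pooled covariance matrix, with divisor $n$. The centralized rule chooses class 1 when
$$
(H-\hat\mu_a)^\top\widehat\Sigma^{-1}\hat\mu_d>\log(n_2/n_1).
$$
Its accuracy is denoted by $\hat A_{cen}$.

### 2.2 The averaged rules

As in Li and Zhao (2022), each machine holds $m=n/k$ observations, of which $n_j/k$ belong to class $j$.

(1) For the *two-round* rule, machine $l$ subtracts the global class mean $\hat\mu_j$ from each of its class-$j$ observations. Let $\widehat\Sigma^{(l)}_{two}$ be the average outer product of these $m$ residuals. The rule chooses class 1 when
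$$
(H-\hat\mu_a)^\top\bar\Theta\hat\mu_d>\log(n_2/n_1),\qquad
\bar\Theta=\frac1k\sum_{l=1}^k\big(\widehat\Sigma^{(l)}_{two}\big)^{-1}. \tag{2.3}
$$

(2) For the *one-shot* rule, machine $l$ computes $\hat\mu_a^{(l)}$, $\hat\mu_d^{(l)}$, and the pooled covariance matrix $\widehat\Sigma^{(l)}$, with divisor $m$, from its own data alone. The rule chooses class 1 when
$$
\frac1k\sum_{l=1}^k(H-\hat\mu_a^{(l)})^\top\big(\widehat\Sigma^{(l)}\big)^{-1}\hat\mu_d^{(l)}>\log(n_2/n_1). \tag{2.4}
$$

The accuracies of these rules are $\hat A_{two}$ and $\hat A_{one}$. Their relative efficiencies are $\hat R_{two}=\hat A_{two}/\hat A_{cen}$ and $\hat R_{one}=\hat A_{one}/\hat A_{cen}$.

## 3. Theoretical Properties

### 3.1 The average of the inverse sample covariance matrices

The quantities $p,k,\mu_1,\mu_2$, and $\Sigma$ may all depend on $n$. We use two conditions.

**(C1)** $p/n\to0$.

**(C2)** $m\to\infty$ and $p/m\to c\in[0,1)$.

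These are the conditions of Li and Zhao (2022), without their bounds on the eigenvalues of $\Sigma$. Multiplying $H$ and all the observations by $\Sigma^{-1/2}$ changes neither $\delta$ nor any of the three discriminant scores. *We therefore take $\Sigma=I_p$ from now on, without loss of generality.*

Let $G$ be the $n\times p$ matrix whose rows are the observations minus their true class means, ordered by machine. Its entries are independent standard normal variables. The residual matrix of the two-round rule is $Z=PG$, where $P$ is the orthogonal projection that subtracts the two class averages. Since $I_n-P$ has rank two, the following proposition applies to $Z$.

**Proposition 1.** *Assume (C1) and (C2). Let $P$ be a nonrandom $n\times n$ orthogonal projection whose diagonal $m\times m$ blocks $P_1,\dots,P_k$ satisfy $\operatorname{rank}(I_m-P_l)\le2$. Split $Z=PG$ into blocks $Z_1,\dots,Z_k$ of $m$ rows, and put*
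$$
T_l=(1-c)\,m\,(Z_l^\top Z_l)^{-1},\qquad T=\frac1k\sum_{l=1}^kT_l .
$$
*There are numbers $\varepsilon_n\to0$ such that, for all large $n$ and all nonrandom $v\in\mathbb R^p$,*
$$
E\|Tv-v\|=\varepsilon_n\|v\|.
$$

Because this is a statement about the norm, it controls the numerators and denominators in (2.1) together. Averaging is essential when $c>0$: a single inverse shrinks the effective separation of the classes by the factor $\sqrt{1-c}$ (Wang and Jiang, 2018, Theorem 2.2).

### 3.2 Relative efficiency

The next proposition passes from the coefficients of a rule to its accuracy. It allows $\delta$ to tend to zero, tend to infinity, or oscillate.

**Proposition 2.** *Let $\tau$ be a constant, with $\tau\ne0$ if $\pi_1\ne\pi_2$. If*
$$
\|w-\mu_d\|+|h-\tau|=o_p(1+\delta),
$$
*then the accuracy (2.1) satisfies $\hat A-A(\tau)\to_p0$.*

Define
$$
A_{cen}=A(L),\qquad A_{two}=A\big((1-c)L\big),\qquad R_{two}=A_{two}/A_{cen}.
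$$
These agree with (2.2) and (3.8) of Li and Zhao (2022). They may vary with $n$ through $\delta$, so we state convergence in terms of differences.

**Theorem 1** (Li and Zhao, 2022). *Under (C1) and (C2),*
$$
\hat A_{two}-A_{two}\to_p0,\qquad \hat A_{cen}-A_{cen}\to_p0,\qquad \hat R_{two}-R_{two}\to_p0 .
$$

In particular, $\hat R_{two}\to_p1$ if $c=0$ or $\pi_1=1/2$. The same two propositions also handle the one-shot rule.

**Theorem 2.** *Under (C1) and (C2), let*
$$
\tau_{one}=(1-c)L+\frac c2\Big(\frac1{\pi_1}-\frac1{\pi_2}\Big).
$$
*Then $\hat A_{one}-A(\tau_{one})\to_p0$ and $\hat R_{one}-A(\tau_{one})/A_{cen}\to_p0$. In particular, $\hat R_{one}\to_p1$ if $c=0$ or $\pi_1=1/2$.*

The case $c=0$ is Theorem 2 of Li and Zhao (2022). For $c>0$, they remarked that a constant limit might fail to exist. Theorem 2 shows that one exists whenever $\delta$ converges. The second term of $\tau_{one}$ is the known intercept bias of LDA with unequal class sizes (Moran and Murphy, 1979; Wang and Jiang, 2018, Sec. 2.3), which averaging does not remove.

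## 4. Discussion

The proof separates the roles of the two dimension ratios. The local ratio $p/m$ fixes the size of a residual sum of squares, and so produces the factor $1-c$. The global ratio $p/n$ governs the averaged regression coefficients, and so controls the error in the discriminant direction. Both distributed rules thus recover the Bayes direction, and any limiting loss of accuracy comes from the threshold.

These are first-order statements. They do not exclude finite-sample differences between the two rules, such as those in the simulations of Li and Zhao (2022). Normality is used for rotation invariance, independence, and the chi-squared laws, so other distributions would need further arguments.

## Supplementary Material

### S1. Proof of Proposition 1

Put $q=m-p$. By (C2), $q\to\infty$ and $(1-c)m/q\to1$. Take $n$ so large that $q>5$. The columns of $Z_l$ are independent $N_m(0,P_l)$ vectors, and $\operatorname{rank}P_l\ge m-2\ge p$, so $Z_l$ has full column rank almost surely.

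For an orthogonal $p\times p$ matrix $O$, the matrix $ZO$ has the law of $Z$, and hence $O^\top TO$ has the law of $T$. It therefore suffices to show that $\varepsilon_n:=E\|Te_1-e_1\|\to0$.

Write $Z=(y,W)$ and $Z_l=(y_l,W_l)$, separating the first column. Then $y\sim N_n(0,P)$ is independent of $W$. Regress $y_l$ on $W_l$, and denote the coefficient vector and residual sum of squares by
$$
b_l=B_ly_l,\qquad r_l=\|Q_ly_l\|^2,\qquad\text{where } B_l=(W_l^\top W_l)^{-1}W_l^\top,\quad Q_l=I_m-W_lB_l .
$$
(If $p=1$, then $b_l$ is empty and $Q_l=I_m$.) The normal equations give $Z_l^\top Z_l\binom{1}{-b_l}=Z_l^\top Q_ly_l=r_le_1$. That is,
$$
(Z_l^\top Z_l)^{-1}e_1=\frac1{r_l}\binom{1}{-b_l}. \tag{S.1}
$$
With $a_l=(1-c)m/r_l$ and $\bar b=k^{-1}\sum_lb_l$, it follows that
$$
Te_1-e_1=\frac1k\sum_{l=1}^k(a_l-1)\binom{1}{-b_l}-\binom{0}{\bar b}. \tag{S.2}
$$

*The scalars $a_l$.* Given $W$, the vector $Q_ly_l$ is centered normal with covariance matrix $Q_l-Q_l(I_m-P_l)Q_l$. Here $Q_l$ is an orthogonal projection of rank $q+1$, and $0\preceq P_l\preceq I_m$. On the range of $Q_l$, the eigenvalues of this covariance matrix thus lie in $[0,1]$, and all but at most two equal one. Hence, given $W$, the variable $r_l$ lies stochastically between $\chi^2_{q-1}$ and $\chi^2_{q+1}$.

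For $\nu>4$, the first two moments of $1/\chi^2_\nu$ are $1/(\nu-2)$ and $1/\{(\nu-2)(\nu-4)\}$. Therefore,
$$
\frac1{q-1}\le E(r_l^{-1}\mid W)\le\frac1{q-3},\qquad E(r_l^{-2}\mid W)\le\frac1{(q-3)(q-5)}. \tag{S.3}
$$
Uniformly in $l$, we obtain $Ea_l\to1$ and $Ea_l^2\le1+o(1)$. Thus $\max_lE(a_l-1)^2\to0$.

*The coefficients $b_l$.* By (S.1), (S.3), and the exchangeability of the columns, each diagonal entry of $(Z_l^\top Z_l)^{-1}$ has mean at most $1/(q-3)$. The same bound with $p-1$ columns in place of $p$ gives
$$
E\operatorname{tr}(B_lB_l^\top)=E\operatorname{tr}(W_l^\top W_l)^{-1}\le\kappa:=\frac{p-1}{q-2}=O(p/m).
$$
Since $P\preceq I_n$, any matrix $B$ with $n$ columns that depends only on $W$ satisfies
$$
E(\|By\|^2\mid W)=\operatorname{tr}(BPB^\top)\le\operatorname{tr}(BB^\top).
$$
Taking $B=(0,\dots,B_l,\dots,0)$, and then $B=k^{-1}(B_1,\dots,B_k)$, yields
$$
E\|b_l\|^2\le\kappa=O(1),\qquad E\|\bar b\|^2\le\kappa/k=O(p/n). \tag{S.4}
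$$

Applying the triangle and Cauchy–Schwarz inequalities to (S.2), we conclude that
$$
\varepsilon_n\le\Big\{(1+\kappa)\max_lE(a_l-1)^2\Big\}^{1/2}+(\kappa/k)^{1/2}\to0. \qquad\square
$$

### S2. Proof of Proposition 2

Every subsequence has a further subsequence along which $\delta\to\delta_0\in[0,\infty]$, so we may assume this convergence.

Suppose that $\delta_0>0$. Then $\|w-\mu_d\|+|h-\tau|=o_p(\delta)$, so $\|w\|/\delta\to_p1$ and $\mu_d^\top w/\delta^2\to_p1$. Hence $(s,t)$ and $(\delta/2,\tau/\delta)$ both tend in probability to $(\delta_0/2,\tau/\delta_0)$, and (2.1) and (2.2) have the same limit. This includes $\delta_0=\infty$, where the pair tends to $(\infty,0)$ and both accuracies tend to one.

Suppose that $\delta_0=0$. Then $|s|\le\delta/2\to0$. Since $\Phi$ is Lipschitz and $\Phi(-x)=1-\Phi(x)$,
$$
\hat A-A(\tau)=(\pi_2-\pi_1)\{\Phi(t)-\Phi(\tau/\delta)\}+o(1).
$$
This proves the claim if $\pi_1=\pi_2$. Otherwise, $h\to_p\tau\ne0$ and $\|w\|\to_p0$. Then $t$ and $\tau/\delta$ both diverge with the sign of $\tau$, and the term in braces tends to zero in probability. $\square$

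### S3. Proof of Theorem 1

For the two-round residual matrix, $T=(1-c)\bar\Theta$. Multiplying (2.3) by $1-c$ puts the rule in the form $(H-\mu_a)^\top w>h$, with
$$
w=T\hat\mu_d,\qquad h=(1-c)\log(n_2/n_1)+(\hat\mu_a-\mu_a)^\top w .
$$
The sample means are functions of $(I_n-P)G$, so they are independent of $Z=PG$, and hence of $T$. They satisfy $E\|\hat\mu_j-\mu_j\|^2=p/n_j\to0$. Applying Proposition 1 conditionally on $\hat\mu_d$ gives
$$
E\|w-\mu_d\|\le\varepsilon_nE\|\hat\mu_d\|+E\|\hat\mu_d-\mu_d\|=o(1+\delta).
$$
In particular, $\|w\|=O_p(1+\delta)$, and so $h-(1-c)L=o_p(1+\delta)$. Proposition 2 now gives $\hat A_{two}-A_{two}\to_p0$.

The centralized rule is the two-round rule with $k=1$, for which (C1) implies (C2) with $c=0$. Hence $\hat A_{cen}-A_{cen}\to_p0$. Finally, one of the two arguments of $\Phi$ in (2.2) is positive, so $A_{cen}\ge\min(\pi_1,\pi_2)/2$. Taking ratios gives $\hat R_{two}-R_{two}\to_p0$. $\square$

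### S4. Proof of Theorem 2

Now let $P$ be block diagonal, with $P_l$ the projection that subtracts the two class averages on machine $l$. Proposition 1 applies, with $T_l=(1-c)(\widehat\Sigma^{(l)})^{-1}$.

In the notation of Section S1, we have $P_lW_l=W_l$, and so $Q_lP_lB_l^\top=0$. Given $W$, the jointly normal vectors $Q_ly_l$ and $b_l$ are therefore independent, and $b_l$ has mean zero. By (S.1), (S.3), (S.4), and rotation invariance, there is a constant $K$ such that, for large $n$ and all nonrandom $v$,
$$
E\,T_lv=\alpha_nv,\qquad E\|T_lv\|^2\le K\|v\|^2,\qquad\text{where }\alpha_n=Ea_l\to1. \tag{S.5}
$$

Put $\xi_l=\hat\mu_d^{(l)}-\mu_d$ and $\eta_l=\hat\mu_a^{(l)}-\mu_a$. The triples $(T_l,\xi_l,\eta_l)$ are independent and identically distributed, and $T_l$ is independent of $(\xi_l,\eta_l)$. Both $\xi_l$ and $\eta_l$ are centered normal with covariance matrix $O(1/m)I_p$. Hence $E\|\xi_l\|^4$ and $E\|\eta_l\|^4$ are $O(p^2/m^2)$.

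Multiplying (2.4) by $1-c$ puts the rule in the form $(H-\mu_a)^\top w>h$, with
$$
w=T\mu_d+\frac1k\sum_{l=1}^kT_l\xi_l,\qquad
h=(1-c)\log\frac{n_2}{n_1}+\frac1k\sum_{l=1}^k\eta_l^\top T_l(\mu_d+\xi_l).
$$
The vectors $T_l\xi_l$ are independent and centered, so (S.5) gives
$$
E\|w-T\mu_d\|^2\le\frac Kk\,E\|\xi_1\|^2=O(p/n).
$$
Together with Proposition 1, this shows that $\|w-\mu_d\|=o_p(1+\delta)$.

Next, $\eta_l^\top\xi_l=\tfrac12\big(\|\hat\mu_1^{(l)}-\mu_1\|^2-\|\hat\mu_2^{(l)}-\mu_2\|^2\big)$, where $\hat\mu_j^{(l)}$ are the local class means. By (S.5) and the Cauchy–Schwarz inequality,
$$
Eh=(1-c)\log\frac{n_2}{n_1}+\frac{\alpha_np}{2m}\Big(\frac1{\hat\pi_1}-\frac1{\hat\pi_2}\Big)\to\tau_{one},
$$
$$
\operatorname{Var}(h)\le\frac Kk\,E\big(\|\eta_1\|^2\|\mu_d+\xi_1\|^2\big)=O\Big(\frac pn(1+\delta)^2\Big).
$$
Thus $h-\tau_{one}=o_p(1+\delta)$. Since $\tau_{one}$ has the sign of $\pi_2-\pi_1$, Proposition 2 applies and gives $\hat A_{one}-A(\tau_{one})\to_p0$. The statement about $\hat R_{one}$ follows as in Section S3. If $c=0$ or $\pi_1=1/2$, then $\tau_{one}=L$, and so $\hat R_{one}\to_p1$. $\square$
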